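# A Short Proof of Threshold Optimality for the Relaxed Storage Regeneration Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Pellegrini, El Azouzi, Silva and Hassani introduced a fluid model for regenerating failed storage servers by a deadline. Their main theorem states that the relaxed problem, in which a multiplier prices the deadline constraint, is solved by activating servers at full rate during a single time interval. Their proof uses the Pontryagin principle, Laplace inversion of the adjoint system and a case analysis of the costate.

We prove the theorem from one observation: after a monotone change of time, the cost per regenerated server is a nonnegative combination of integer powers, hence convex. The proof covers every multiplier and all nonnegative activation and transfer costs, not both zero. It gives global optimality and uniqueness. When the deadline can be met with slack, it also justifies the bisection search for the multiplier.

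The original problem has a further path constraint on the number of operational servers. The threshold policy that is optimal for the deadline solves that problem whenever it satisfies this constraint. An example shows that otherwise no threshold policy need be optimal.

## I. Introduction

Highly available cloud applications keep their state on several storage servers, and a correlated fault can disable many of these at once. With a repair code, a replacement server rebuilds its content by downloading a small chunk from each of $d$ operational servers. The operator must then decide when to activate the replacements. A server activated late may not finish its downloads by the deadline, while one activated early may itself fail before then.

De Pellegrini, El Azouzi, Silva and Hassani [1] formulated this decision as an optimal control problem. Their main result [1, Thm. 2] is that the relaxed problem is solved by a *threshold policy*, which activates at full rate on one interval and not at all outside it.

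In this paper we give a short proof of that result. The dynamics are linear, so each activation time has a price, namely the cost paid per server that is operational at the deadline. It is optimal to activate exactly when the price is below the multiplier. As a function of the probability $y$ that a given chunk arrives in time, the price has the form

$$\sum_{j\ge0}a_j\,y^{\,j-d},\qquad a_j\ge 0 .$$

Every term is convex, so the times at which the price is below a given level form an interval. No costates, transforms or case distinctions are needed.

The relaxed problem is taken without the path constraint, as it is in the analysis of [1] (see Sec. IV-B). We show by example that the threshold conclusion can fail if that constraint is imposed.

Sec. II discusses earlier work, Sec. III recalls the model, and Sec. IV states the control problem. Sec. V contains the results, Sec. VI compares them with the numerical example of [1], and Sec. VII concludes. All proofs are in the Appendix. The main result, Theorem 2, depends only on Lemmas 1 and 2.

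## II. Related Works

Regenerating codes were introduced by Dimakis et al. [2], and Jiekak et al. [3] studied them at the system level. The model, the threshold theorem and the bisection search considered here are all due to [1], which contains the only earlier proof we know. That proof excludes singular arcs, solves the adjoint system by Laplace transform, classifies the extrema of a costate, and then examines six cases. The functions $f$ and $c$ below appear, in another form, in its costate formula [1, Lemma 3].

Explicit optimal controls for related compartmental and queueing models are obtained in [4] and [5], through the Pontryagin and Hamilton–Jacobi–Bellman equations. For a different flow model, Katriel [6] replaced a Pontryagin argument by an elementary identity, which is also our aim.

Two of our steps are classical. Writing the mean occupancy as a convolution of the arrival rate with the response of one arrival is standard for infinite-server queues [7]. Selecting by the ratio of cost to yield is the argument of the Neyman–Pearson lemma [8], also known as the bathtub principle [9, Thm. 1.14]. We prove what we need of both. The step we have not found elsewhere is the convexity of this ratio (Lemma 2).

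## III. System Model

We use the fluid model of [1]. The repair code has integer parameters $n>d>k\ge1$, so that $d\ge2$. Replacement servers are activated at rate $\zeta u(t)$. The control $u$ belongs to the set $\mathcal U$ of piecewise continuous functions from $[0,T]$ to $[0,1]$, and controls that agree almost everywhere are identified.

Each replacement downloads $d$ chunks of size $\beta$ in parallel, each at rate $\lambda$. Every server fails at rate $\mu$. The constants $T,\zeta,\beta,\lambda,\mu$ are positive.

For $i<d$, let $X_i(t)$ count the replacements holding $i$ chunks, and let $X_d(t)$ count all operational servers. With $\mu_i=\mu+\lambda(d-i)$, the dynamics are

$$
\begin{aligned}
\dot X_0&=-\mu_0X_0+\zeta u,\\
\dot X_i&=-\mu_iX_i+\lambda(d-i+1)X_{i-1},\qquad 1\le i\le d.
\end{aligned}\tag{1}
$$

Initially $X_i(0)=0$ for $i<d$, and $X_d(0)=x$ with $d\le x\le n$.

## IV. Optimal Control Problem

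An activation costs $c_1\ge0$ and a unit of transferred data costs $c_2\ge0$. The total cost is

$$
J(u)=\int_0^T\Big[c_1\zeta u(t)+c_2\beta\lambda\sum_{i=0}^{d-1}(d-i)X_i(t)\Big]dt. \tag{2}
$$

We assume $c_1+c_2>0$, since otherwise $J$ vanishes identically.

**Problem 1.** Minimize $J$ over $\mathcal U$ subject to the *deadline constraint* $X_d(T)=n$ and the *path constraint* $X_d(t)\ge d$ for all $t\in[0,T]$.

### A. Feasibility

Consider a server activated $a$ time units ago. The probability that it is now operational, and the expected cost it has incurred, are

$$
f(a)=e^{-\mu a}\big(1-e^{-\lambda a}\big)^d,\qquad
c(a)=c_1+K\big(1-e^{-(\lambda+\mu)a}\big),\tag{3}
$$

where $K=c_2\beta\lambda d/(\lambda+\mu)$. These two functions are all that we need from the dynamics.

**Lemma 1.** *For every $u\in\mathcal U$ and $t\in[0,T]$,*

$$
X_d(t)=xe^{-\mu t}+\zeta\int_0^t f(t-s)\,u(s)\,ds,\qquad
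J(u)=\zeta\int_0^T c(T-s)\,u(s)\,ds. \tag{4}
$$

The largest trajectory is therefore the one with $u\equiv1$,

$$\overline X_d(t)=xe^{-\mu t}+\zeta\int_0^t f(a)\,da,$$

and Problem 1 can be feasible only if $\overline X_d(T)\ge n$. (The expression for $\overline X_d$ printed in [1, Sec. IV-A] has $f(t)$ in place of its integral. We do not use it.)

### B. Relaxed problem

For a multiplier $\gamma\ge0$, the *relaxed problem* is to minimize over $\mathcal U$

$$
J_\gamma(u)=J(u)+\gamma\big(n-X_d(T)\big). \tag{5}
$$

An auxiliary state encoding the path constraint is also introduced in [1]. However, the costates there are computed from the system without that state [1, proof of Lemma 2], so the problem actually solved is (5) over $\mathcal U$. We return to the path constraint in Sec. V-D.

## V. Solution

A *threshold policy* equals $1$ on an interval $(t_{\rm on},t_{\rm off})$ and $0$ elsewhere, where $0\le t_{\rm on}\le t_{\rm off}\le T$. The null control is included.

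Define the *price* of activation at time $t$, and the policy that activates when the price is below $\gamma$:

$$
P(t)=\frac{c(T-t)}{f(T-t)},\qquad u_\gamma(t)=\mathbf 1\{P(t)<\gamma\},\qquad 0\le t<T .
$$

Substituting (4) into (5) gives

$$
J_\gamma(u)=\gamma\big(n-xe^{-\mu T}\big)+\zeta\int_0^T f(T-t)\,\big(P(t)-\gamma\big)\,u(t)\,dt. \tag{6}
$$

The policy $u_\gamma$ minimizes this integrand at every $t$. What remains is to determine the shape of the set $\{P<\gamma\}$. We write $\rho=\mu/\lambda$.

### A. Pure Activation Cost

When transfers are free, the switching times are given by one algebraic equation, as in [1, Thm. 1].

**Theorem 1.** *Let $c_2=0$ and $\gamma\ge0$. Put $a^*=\min\{T,\lambda^{-1}\log(1+d/\rho)\}$ and $P_{\min}=c_1/f(a^*)$. The unique solution of the relaxed problem is the following threshold policy:*

*i. the null control, if $\gamma\le P_{\min}$;*

*ii. a single switch, $0=t_{\rm on}<t_{\rm off}<T$, if $\gamma>P_{\min}$ and $\gamma\ge c_1/f(T)$;*

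*iii. a double switch, $0<t_{\rm on}<t_{\rm off}<T$, if $P_{\min}<\gamma<c_1/f(T)$.*

*In cases ii and iii,*

$$t_{\rm on}=\max\{0,\,T+\lambda^{-1}\log z_{\rm on}\},\qquad t_{\rm off}=T+\lambda^{-1}\log z_{\rm off},$$

*where $z_{\rm on}<z_{\rm off}$ are the two roots in $(0,1)$ of $z^\rho(1-z)^d=c_1/\gamma$.*

### B. General case

For arbitrary costs, we measure time by the probability that a given chunk arrives before the deadline.

**Lemma 2.** *Let $y=1-e^{-\lambda(T-t)}$. Then $P(t)=R(y)$, where $R$ is positive and strictly convex on $(0,1)$, and $R(y)\to\infty$ as $y\to0$.*

The main theorem follows at once.

**Theorem 2.** *For every $\gamma\ge0$ and all $c_1,c_2\ge0$ not both zero, $u_\gamma$ is a threshold policy and is the unique solution of the relaxed problem.*

In particular, the optimal control is bang-bang, has no singular arc, and switches at most twice.

### C. Optimal multiplier

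Let $N(\gamma)$ be the value of $X_d(T)$ under $u_\gamma$. The bisection search of [1] starts from an interval $[0,\gamma_0]$ with $N(\gamma_0)\ge n$. At step $i$ it evaluates $N$ at the midpoint $\gamma_i$ of the current interval. It keeps the left half if $N(\gamma_i)>n$, and the right half otherwise.

**Theorem 3.** *i. If $\overline X_d(T)>n$, there is exactly one $\gamma^*$ with $N(\gamma^*)=n$. The threshold policy $u^*=u_{\gamma^*}$ is the unique minimizer of $J$ subject to the deadline constraint. The bisection iterates satisfy $|\gamma_i-\gamma^*|\le2^{-i}\gamma_0$ and $N(\gamma_i)\to n$.*

*ii. If $\overline X_d(T)=n$, the threshold policy $u^*\equiv1$ is the only control meeting the deadline constraint, and $N(\gamma)<n$ for every finite $\gamma$.*

### D. Path constraint

Let $\mathcal U_d\subseteq\mathcal U$ be the set of controls that satisfy the path constraint. In statements about $u^*$ we assume $\overline X_d(T)\ge n$.

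**Proposition 1.** *i. If $u_\gamma\in\mathcal U_d$, it is the unique minimizer of $J_\gamma$ over $\mathcal U_d$. If $u^*\in\mathcal U_d$, it is the unique solution of Problem 1. Both conditions hold when $xe^{-\mu T}\ge d$.*

*ii. Any minimizer of $J_\gamma$ over $\mathcal U_d$ with $X_d>d$ on $[0,T]$ equals $u_\gamma$. Any solution of Problem 1 with $X_d>d$ on $[0,T]$ equals $u^*$.*

Theorem 3 of [1] asserts that $u^*$ solves Problem 1 whenever that problem is feasible. We prove this only under the condition $u^*\in\mathcal U_d$, because it is false in general. The same example shows that Theorem 2 cannot be extended from $\mathcal U$ to $\mathcal U_d$.

**Proposition 2.** *Let $(n,k,d)=(4,1,2)$, $x=3$, $\lambda=\mu=c_1=1$, $c_2=0$, $T=10$ and $\zeta=10^5$. Then Problem 1 is feasible, but no threshold policy solves it. For $0\le\gamma\le6$, no threshold policy minimizes $J_\gamma$ over $\mathcal U_d$.*

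We chose $\zeta$ large so that the feasibility inequality printed in [1, Lemma 1] also holds.

## VI. Numerical Results

This section is a consistency check and is not used in the proofs. The example in [1, Sec. VI] has $n=50$, $d=20$, $x=39$, $\mu=0.001\,\mathrm s^{-1}$, $T=3.5$ s and $\beta\approx0.0645$ Gbyte. We take $\lambda=1.9375\,\mathrm s^{-1}$, which corresponds to the stated throughput of 1 Gbit/s. Since $xe^{-\mu T}\approx38.9>d$, Proposition 1 applies and the threshold policy solves Problem 1.

The switching times reported in [1] are $t_{\rm on}=0$ and $t_{\rm off}=1.22$ s. In our formulation $\gamma^*=P(t_{\rm off})$. For $c_1=10$ this gives:

| $c_2$ | $P(1.22)$ | $\gamma^*$ tabulated in [1] |
|---|---|---|
| 0 | 12.78 | 12.80 |
| 100 | 175.6 | 175.88 |

The differences are within the rounding of $t_{\rm off}$. Formula (4) also explains why both cases have the same $t_{\rm off}$: once $t_{\rm on}=0$, the deadline constraint fixes $t_{\rm off}$ without reference to the costs.

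## VII. Conclusions

The threshold structure of the relaxed problem follows from the convexity of the cost per regenerated server. The same fact gives uniqueness and, when the deadline can be met with slack, the correctness of the multiplier search. When the path constraint is active, a single activation interval can be suboptimal. We have not determined the optimal policy in that regime.

## Appendix

### Proof of Lemma 1

With $y=1-e^{-\lambda a}$, put

$$\pi_i(a)=e^{-\mu a}\binom di y^i(1-y)^{d-i},\qquad 0\le i\le d.$$

We have $dy/da=\lambda(1-y)$ and $i\binom di=(d-i+1)\binom d{i-1}$. Hence $\pi$ solves (1) with $u=0$ and initial state $(1,0,\dots,0)$. By variation of constants,

$$X_i(t)=\mathbf 1\{i=d\}\,xe^{-\mu t}+\zeta\int_0^t\pi_i(t-s)\,u(s)\,ds .$$

Since $\pi_d=f$, this gives the first formula in (4).

The mean of the binomial distribution gives $\sum_i(d-i)\pi_i(a)=d\,e^{-(\lambda+\mu)a}$. Substituting into (2) and exchanging the integrals,

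$$J(u)=\zeta\int_0^T\Big[c_1+c_2\beta\lambda d\int_0^{T-s}e^{-(\lambda+\mu)a}\,da\Big]u(s)\,ds .$$

The bracket equals $c(T-s)$. ∎

### Proof of Lemma 2

By (3), $f=(1-y)^\rho y^d$ and $c=c_1+K-K(1-y)^{1+\rho}$. Dividing and applying the binomial series on $(0,1)$,

$$
\begin{aligned}
R(y)&=\frac{(c_1+K)(1-y)^{-\rho}-K(1-y)}{y^d}\\
&=c_1y^{-d}+Ky^{1-d}+(c_1+K)\sum_{j\ge1}\frac{\rho(\rho+1)\cdots(\rho+j-1)}{j!}\,y^{\,j-d}.
\end{aligned}
$$

All coefficients are nonnegative, and every integer power of $y$ is convex on $(0,1)$. Since $d\ge2$ and $c_1+K>0$, the sum of the first two terms is positive, strictly convex, and tends to infinity as $y\to0$. ∎

### Proof of Theorem 2

The map $t\mapsto y$ is continuous and strictly monotone. By Lemma 2, the set $\{P<\gamma\}$ is therefore an interval, possibly empty, and $\{P=\gamma\}$ has at most two points. In particular $u_\gamma$ is a threshold policy. For any $u\in\mathcal U$, equation (6) and $0\le u\le1$ give

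$$
J_\gamma(u)-J_\gamma(u_\gamma)=\zeta\int_0^T f(T-t)\,\big|P(t)-\gamma\big|\,\big|u(t)-u_\gamma(t)\big|\,dt .
$$

The right side is positive unless $u=u_\gamma$ almost everywhere. ∎

### Proof of Theorem 1

By Theorem 2 it suffices to describe $\{P<\gamma\}$. Put $z=e^{-\lambda(T-t)}\in[e^{-\lambda T},1)$. Then $P(t)=c_1/h(z)$ with $h(z)=z^\rho(1-z)^d$.

The function $h$ vanishes at $0$ and $1$. It increases strictly up to $\rho/(\rho+d)$ and decreases strictly afterwards. So the minimum of $P$ on $[0,T)$ is $P_{\min}$, which gives case i.

If $\gamma>P_{\min}$, the activation set is nonempty and corresponds to $(z_{\rm on},z_{\rm off})\cap[e^{-\lambda T},1)$. This gives the formulas for the switching times. Finally, $t_{\rm on}=0$ exactly when $h(e^{-\lambda T})\ge c_1/\gamma$, that is, when $\gamma\ge c_1/f(T)$. ∎

### Proof of Theorem 3

By (4),

$$N(\gamma)=xe^{-\mu T}+\zeta\int_{\{P<\gamma\}}f(T-t)\,dt .$$

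The level sets of $P$ are finite, so $N$ is continuous by dominated convergence. Also $N(\gamma)\to\overline X_d(T)$ as $\gamma\to\infty$.

By Lemma 2, $P$ is positive and continuous on $[0,T)$ and tends to infinity at $T$. For $\gamma\le\min P$ we have $N(\gamma)=xe^{-\mu T}<n$. For $\min P\le\gamma<\gamma'$, the set $\{\gamma<P<\gamma'\}$ contains an open interval, so $N(\gamma)<N(\gamma')$.

*i.* These properties give a unique $\gamma^*$ with $N(\gamma^*)=n$. On controls meeting the deadline constraint, $J=J_{\gamma^*}$. By Theorem 2, $u^*$ is thus the unique minimizer of $J$ among them. Since $N(\gamma)>n$ exactly when $\gamma>\gamma^*$, every bisection interval contains $\gamma^*$. This gives the error bound, and $N(\gamma_i)\to n$ by continuity.

*ii.* Since $f(a)>0$ for $a>0$, formula (4) gives $X_d(T)<\overline X_d(T)$ unless $u=1$ almost everywhere. Every $u_\gamma$ vanishes near $T$, so $N(\gamma)<n$. ∎

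### Proof of Proposition 1

*i.* A unique minimizer over a set remains the unique minimizer over any subset containing it. By (4), $X_d(t)\ge xe^{-\mu T}$ for every control and every $t$. Hence $xe^{-\mu T}\ge d$ implies $\mathcal U_d=\mathcal U$.

*ii.* Let $v$ minimize $J_\gamma$ over $\mathcal U_d$, with $X_d>d$ on $[0,T]$. The trajectory is continuous in time and affine in the control, so $(1-\theta)v+\theta u_\gamma\in\mathcal U_d$ for small $\theta>0$. If $v\ne u_\gamma$, this mixture has smaller cost than $v$, by Theorem 2 and because $J_\gamma$ is affine. This is a contradiction.

For Problem 1, use $u^*$ and Theorem 3 in the same way. The mixture still meets the deadline constraint. ∎

### Proof of Proposition 2

Here $f(a)=e^{-a}(1-e^{-a})^2$ and $J(u)=\zeta\int_0^{10}u$.

*A feasible control.* Let $\sigma=(4-3e^{-10})/(1-e^{-10})^3$, so that $4\le\sigma<4.01$, and take the constant control $v=3\sigma/\zeta$. With $y=1-e^{-t}$, formula (4) gives

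$$X_2(t)=3(1-y)+\sigma y^3\ \ge\ 3(1-y)+4y^3=2+(2y-1)^2(y+1)\ \ge\ 2 .$$

The choice of $\sigma$ gives $X_2(10)=4$. So $v$ is feasible for Problem 1, and $J_\gamma(v)=J(v)=30\sigma<121$ for every $\gamma$.

*Threshold policies cost more.* Suppose that $w\in\mathcal U_d$ is a threshold policy with $J_\gamma(w)\le121$ for some $\gamma\in[0,6]$. Since $f\le4/27$, formula (4) gives $X_2(10)\le3+\frac4{27}J(w)$. Therefore

$$J_\gamma(w)\ \ge\ \Big(1-\frac{4\gamma}{27}\Big)J(w)\ \ge\ \frac{J(w)}9 .$$

Thus $J(w)\le1089$, and $t_{\rm off}-t_{\rm on}=J(w)/\zeta<0.02$.

Up to $t_{\rm on}$ we have $X_2(t)=3e^{-t}$, so the path constraint forces $t_{\rm on}\le\log(3/2)$. Hence $t_{\rm off}<1$. Using $f(a)\le e^{-a}$ in (4),

$$X_2(10)\le3e^{-10}+1089\,e^{-9}<2,$$

which contradicts $w\in\mathcal U_d$.

Every threshold policy in $\mathcal U_d$ therefore has $J_\gamma>121>J_\gamma(v)$ for $0\le\gamma\le6$. The case $\gamma=0$ proves the claim about Problem 1. ∎
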